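# Active Exploration without Imputing the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling via autoregressive generation (Cai, Namkoong, Russo and Zhang, 2024) fills in a table of potential outcomes and plays the best row. Its regret bound needs no stationarity, but it requires imputing what unplayed actions would have returned in rounds that are already over. We ask whether generating the future is enough. Playing the best action on a generated future can incur linear regret, even on a task where the original algorithm has none. Adding noise with any fixed distribution to the generated totals still leaves cumulative regret $\Omega(T^{4/7})$. A very mild discount removes the obstruction: generate one future, weight the reward $n$ steps ahead by about $1/\log n$, and apply a softmax. For every joint distribution of outcomes on $K$ actions, this rule has cumulative regret $\tilde O(\sqrt{KT})$, which is optimal up to logarithms. It also retains, up to logarithms, the gains of Thompson sampling from prior information, linear structure and richer feedback. The proof bounds the information gained about a moving target by a fractional Sobolev energy of that target.

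## 1 Introduction

A sequence model reads a history and produces a continuation. Cai et al. (2024) use this capability to drive exploration in bandit problems. Their algorithm, Thompson sampling via autoregressive generation (TSAR), samples all missing entries of the table of potential outcomes and selects the action whose completed row is best. With an exact model, its per-period regret is at most $\sqrt{K\log K/(2T)}$ for any distribution of the table.

The missing entries are of two kinds. Some lie ahead, and the agent may still observe them. Others belong to earlier rounds and to actions that were not taken. Generating the first kind is forecasting. Generating the second kind means reconstructing a counterfactual past in light of later observations, which a forecaster does not provide.

Under exchangeability the two kinds are interchangeable, and the experiments of Cai et al. simply average a window of generated future outcomes. Their paper suggests that the approach should extend to time-dependent sequences. There the distinction matters.

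> Can one generated continuation per round drive near-optimal exploration in an arbitrary nonstationary environment, or must the counterfactual past be generated too?

Past rewards are sunk, so one might expect that deleting them from the row totals is harmless. It can in fact turn zero regret into linear regret (Section 7). Including the past keeps the object of learning fixed. Without it, the agent chases the best action for the remaining rounds, and unobserved outcomes can make that action uncertain again and again.

**Our approach.** We let the target move, but design it so that movement earns reward. With logarithmically discounted scores, the target gains a surplus proportional to its fluctuations across all time scales. We show that the same measure of fluctuation bounds the information the agent acquires about the target. The surplus then pays for the exploration.

**Outline.** Section 2 explains the main ideas and lists our contributions. Section 3 states the problem, and Section 4 gives the algorithm and its guarantee. Section 5 presents the analysis and treats approximate models. Section 6 discusses related work, and Section 7 gives lower bounds for simpler rules. Proofs are in the appendix.

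## 2 Key ideas: Forward generation creates a moving target

### 2.1 Probability matching with a fixed target

TSAR plays each action with the posterior probability that it is the best row $A^*$. In the analysis of Russo and Van Roy (2016), a round with large expected regret must reveal much about $A^*$. There are at most $\log K$ nats to reveal, so regret is small.

### 2.2 Probability matching with a moving target

Suppose a rule maps a generated future to a distribution over actions. Let $\phi_t$ be its output on the *true* future from round $t$ onward. The agent then plays according to the posterior mean of $\phi_t$, and its regret splits as

$$
\underbrace{\text{reward of }A^*-\text{reward of }(\phi_t)}_{\text{quality of the target}}
\;+\;
\underbrace{\text{reward of }(\phi_t)-\text{reward of the agent}}_{\text{cost of learning the target}}. \tag{1}
$$

Since $\phi_t$ depends only on rounds $t,\dots,T$, the first term is the regret of a full-information learner that runs backward in time. The second term depends on how much $\phi_t$ moves. We will make the first term negative enough to absorb the second.

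### 2.3 Our contributions

1. **Forward generation suffices.** A rule that sees online feedback only through one generated future per round attains the information-ratio bounds of Thompson sampling up to logarithms (Theorem 1). It needs no stationarity, independence or limit on variation. To our knowledge, this is the first such guarantee.
2. **An information bound for moving targets.** The total information gained about any sequence of randomized targets is controlled by a discrete $H^{1/2}$ energy (Proposition 2).
3. **The discount cannot be replaced by noise.** Every windowed greedy rule has linear regret on some task. Every fixed monotone randomization of the undiscounted totals loses a polynomial factor (Proposition 3 and Theorem 2).

## 3 Preliminaries: Online decision-making problem

There are $K\ge2$ actions and $T\ge 2$ rounds. A task consists of prior information $Z$ and a table $\tau=(Y_t^{(a)})_{a\le K,\,t\le T}$, drawn from an arbitrary joint distribution $p^*$. A known function $R$ maps outcomes to $[0,1]$. Write $r_{t,a}=R(Y_t^{(a)})$ and $r_t=(r_{t,a})_{a\le K}$.

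In round $t$ the agent selects $A_t$ and observes $Y_t^{(A_t)}$. The history $\mathcal H_t$ contains $Z$ and the first $t$ actions and observations, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. The per-period regret is

$$
\Delta=\frac1T\,\mathbb E\sum_{t=1}^T\big(r_{t,A^*}-r_{t,A_t}\big),\qquad A^*\in\arg\max_a\sum_{t=1}^T r_{t,a}.
$$

**Definition 1 (Forward rule).** In round $t$, a forward rule draws a fresh sample $\hat r_{t:T}$ from the conditional law of $r_{t:T}$ given $\mathcal H_{t-1}$. It then draws $A_t$ from a distribution that depends only on $t$, $Z$ and $\hat r_{t:T}$.

A forward rule keeps no reward estimates or visit counts. As in TSAR, all adaptation takes place in the model's context. If $\phi_t$ is the rule's output on the true $r_{t:T}$, then

$$
\mathbb P(A_t=a\mid\mathcal H_{t-1},\tau)=\mathbb E_{t-1}\phi_{t,a}. \tag{2}
$$

## 4 Active exploration via log-discounted forward sampling

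### 4.1 The algorithm

Let $w_s=\frac1{s(s+1)}$ for $s\ge1$, so that $\sum_s w_s=1$. Define discount weights by

$$
c_0=1,\qquad c_n=\sum_{s=1}^n w_s\,c_{n-s}.
$$

These are the Adams–Bashforth coefficients $1,\frac12,\frac5{12},\frac38,\dots$. They satisfy $c_n=\int_0^1\binom{n+\beta-1}{n}d\beta\sim1/\log n$. Our proofs use only the recursion.

> **Algorithm 1: Log-discounted forward sampling**
>
> **Require:** a distribution $\pi$ on actions and a number $\eta>0$, both allowed to depend on $Z$.
>
> For $t=1,\dots,T$:
> 1. Generate one future $\hat r_{t:T}$ given $\mathcal H_{t-1}$.
> 2. Compute the scores $\hat U_{t,a}=\sum_{n=0}^{T-t}c_n\,\hat r_{t+n,a}$.
> 3. Play $a$ with probability proportional to $\pi_a\exp(\eta\hat U_{t,a})$.
> 4. Append the action and its outcome to the history, and discard $\hat r_{t:T}$.

### 4.2 Regret bound

We describe the structure of a task by a Hellinger form of the information ratio. Square roots of vectors are taken coordinatewise, and norms are Euclidean. For a random probability vector $\phi$, put

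$$
J_t(\phi)=\mathbb E_{t-1}\big\|\sqrt{\mathbb E_t\phi}-\sqrt{\mathbb E_{t-1}\phi}\big\|^2 .
$$

**Definition 2.** A number $\Gamma\in(0,K]$, possibly depending on $Z$, *bounds the information ratio* if the following holds in every round $t$. Let $\phi=\phi(Z,\tau)$ be any probability vector supported on $\operatorname{supp}\pi$, and draw $A_t$ from $\mathbb E_{t-1}\phi$ using fresh randomness. Then

$$
\big(\mathbb E_{t-1}[\langle\phi,r_t\rangle-r_{t,A_t}]\big)^2\le\Gamma\,J_t(\phi).
$$

The arguments of Russo and Van Roy give the usual examples.

**Lemma 1.** One may take:

- $\Gamma=|\operatorname{supp}\pi|$ for every task;
- $\Gamma=d$ if each $r_t$ lies in a $d$-dimensional subspace determined by $\mathcal H_{t-1}$;
- $\Gamma=1$ if each outcome $Y_t^{(a)}$ reveals $r_t$.

Let $\lambda=\sum_{t=1}^T1/t\le1+\log T$.

**Theorem 1 (Forward generation suffices).** Fix $Z$, and let $\Gamma$ bound the information ratio. Let $A^\circ$ be any action determined by the task, and let $H>0$ satisfy $\mathbb E[\log(1/\pi_{A^\circ})\mid Z]\le H$. Then Algorithm 1 with $\eta=\sqrt{H/(108\,\Gamma T\log(KT))}$ satisfies

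$$
\frac1T\,\mathbb E\Big[\sum_{t=1}^T(r_{t,A^\circ}-r_{t,A_t})\,\Big|\,Z\Big]\le 21\,\lambda\sqrt{\frac{\Gamma H\log(KT)}{T}}+\frac5T .
$$

In particular, with $\pi$ uniform, $\Gamma=K$ and $H=\log K$, every task distribution satisfies

$$
\Delta\le21\,\lambda\sqrt{\frac{K\log K\,\log(KT)}{T}}+\frac5T. \tag{3}
$$

For $T\ge K$, every policy has $\Delta=\Omega(\sqrt{K/T})$ on some task distribution (Auer et al., 2002). So (3) is optimal up to logarithms. In the linear case, the algorithm needs the number $d$ but not the subspaces.

### 4.3 The benefit of prior information

There is no past in round 1, so the forward generator determines the law of $A^*$ given $Z$. Taking this law as $\pi$ allows $H$ to be its entropy. The screening guarantee of Cai et al. also carries over.

**Corollary 1 (Screening).** Let $S(Z)=\{a:\mathbb P(A^*=a\mid Z)>1/T\}$. When this set is nonempty, take $\pi$ uniform on it, $\Gamma=|S(Z)|$ and $H=\log K$. Then

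$$
\Delta\le\frac{K-\mathbb E|S(Z)|+5}{T}+21\,\lambda\sqrt{\frac{\mathbb E|S(Z)|\,\log K\,\log(KT)}{T}}.
$$

## 5 Analysis of forward sampling

Evaluate the scores and the softmax on the true table:

$$
U_t=\sum_{n=0}^{T-t}c_nr_{t+n},\qquad \phi_{t,a}=\frac{\pi_ae^{\eta U_{t,a}}}{\sum_b\pi_be^{\eta U_{t,b}}}.
$$

For $t>T$, set $U_t=0$, so that $\phi_t=\pi$. Both terms of (1) are governed by the energy

$$
\mathcal E=\sum_{t=1}^T\sum_{s\ge1}\frac{\|\sqrt{\phi_t}-\sqrt{\phi_{t+s}}\|^2}{s(s+1)}. \tag{4}
$$

This is a discrete squared $H^{1/2}$ seminorm of $t\mapsto\sqrt{\phi_t}$.

### 5.1 Theory Part I: Movement of the target earns reward

**Proposition 1.** For every table and every action $a$ with $\pi_a>0$,

$$
\sum_{t=1}^T\big(r_{t,a}-\langle\phi_t,r_t\rangle\big)\le\frac{\lambda\log(1/\pi_a)-\mathcal E}{\eta}.
$$

The same calculation for undiscounted scores subtracts only divergences between consecutive targets. A change of constant size spread over $n$ rounds contributes about $1/n$ to that sum, yet it can create a full bit of new uncertainty. In (4), such a change contributes at least a constant, whatever its duration. The price is the factor $\lambda$ in the first term.

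### 5.2 Theory Part II: Movement of the target bounds information

The next result holds for every filtration and does not use the form of the target.

**Proposition 2.** Let $\phi_1,\dots,\phi_T$ be arbitrary random probability vectors on $K$ actions. For $t>T$, let $\phi_t=\pi$, where $\pi$ is $\mathcal H_0$-measurable. Define $\mathcal E$ by (4). Then

$$
\sum_{t=1}^T\mathbb E\,J_t(\phi_t)\le432\,\lambda\log(KT)\,\mathbb E\,\mathcal E+\frac{19}{KT}.
$$

*Proof sketch.* Consider the array whose $(i,t)$ entry is the change that observation $i$ causes in the square root of the posterior mean of $\phi_t$. We must bound the sum of squares on its diagonal. A Sobolev inequality bounds each diagonal entry by differences along its row. A martingale inequality bounds the distance between two columns by the Hellinger distance between their targets. See Appendix A.3. ∎

Together with Definition 2, the propositions bound cumulative regret, up to logarithms, by

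$$
\frac{H}{\eta}-\frac{\mathbb E\,\mathcal E}{\eta}+\sqrt{\Gamma T\,\mathbb E\,\mathcal E}.
$$

Maximizing over $\mathbb E\,\mathcal E$ gives Theorem 1. No bound on the energy itself is needed.

### 5.3 Approximate sequence models

Suppose futures are drawn from kernels $Q_t(\cdot\mid\mathcal H_{t-1})$. These need not be the conditionals of any single distribution. Measure their error on the histories the algorithm produces:

$$
\bar\epsilon=\frac1T\sum_{t=1}^T\mathbb E\,D_{\rm KL}\big(\mathbb P(r_{t:T}\in\cdot\mid\mathcal H_{t-1})\,\big\|\,Q_t(\cdot\mid\mathcal H_{t-1})\big).
$$

**Corollary 2.** With the parameters used in (3), Algorithm 1 driven by $(Q_t)$ satisfies

$$
\Delta\le\underbrace{21\,\lambda\sqrt{\frac{K\log K\log(KT)}{T}}+\frac5T}_{\text{exact forward sampling}}+\underbrace{\sqrt{2\bar\epsilon}}_{\text{forecast error}}.
$$

If the $Q_t$ are the conditionals of a model $\hat p(\tau\mid Z)$, then $\bar\epsilon$ is at most its offline excess log-loss, $\mathbb E\,D_{\rm KL}(p^*(\cdot\mid Z)\,\|\,\hat p(\cdot\mid Z))$.

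## 6 Related work

**Exploration by generating missing data.** Cai et al. (2024) and the contextual extension of Zhang et al. (2025) obtain their nonstationary guarantees by imputing whole tables. They build on Russo and Van Roy (2016), whose analysis Bubeck et al. (2015) applied to arbitrary reward sequences. Lattimore and Szepesvári (2019) replace entropy with another potential and obtain $\sqrt{2K/T}$. All of these results match probabilities to a target defined over the whole horizon. Corollary 2 follows the reduction to prediction loss in the first two papers.

**Sampling future outcomes.** Wen et al. (2021) and Min, Maglaras and Moallemi (2019) act on simulated future outcomes in stationary bandits. Predictive sampling (Liu, Kuang and Van Roy, 2022) samples future rewards in nonstationary bandits and then performs a further conditioning step. Its bounds use a different benchmark and depend on a cumulative predictive information that can grow linearly in $T$.

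**Moving targets.** The closest predecessor of Proposition 2 is Min and Russo (2023), who bound regret by the entropy of a target action sequence. Applying that approach to a time-reversed lazy leader (Kalai and Vempala, 2005) balances target quality against the number of switches and leads to a $T^{2/3}$ rate. Our bound charges quadratically for small changes in the target distribution. It also has the same form as the negative term in Proposition 1, which allows the two to cancel.

**Other forms of access.** Exp3 (Auer et al., 2002) attains the unstructured rate with its own reward estimates and no model. A Bayes-optimal policy depends only on forecasts, but requires dynamic programming. Our question concerns what a single generated continuation can do.

**Tools.** Proposition 1 is a nonlocal form of the be-the-leader argument (Kalai and Vempala, 2005). Its convexity step is familiar from Zames and Falb (1968) and from the inequality of Córdoba and Córdoba (2003) for fractional derivatives. Lemma 2 below is a standard borderline Sobolev embedding. Lemma 3 uses the Hellinger process (Jacod and Shiryaev, 2003).

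## 7 Why simpler forward rules fail

Both lower bounds use two actions, one of which has a known constant reward. The actions are therefore independent. Generation is exact.

### 7.1 Playing the best action on the generated future

The *window rule* of length $m$ plays an action with the largest generated total over rounds $t,\dots,\min(t+m-1,T)$. The case $m=T$ is TSAR with the past deleted.

**Proposition 3.** For every $1\le m\le T$, there is a two-action task distribution on which the window rule has $\Delta\ge1/192$. For $m\ge3$, it can be chosen so that TSAR has zero regret.

### 7.2 Replacing the past by noise

A natural repair is to add noise to the generated totals in place of the missing past. Let $\hat D_t=\sum_{s\ge t}(\hat r_{s,1}-\hat r_{s,2})$. An *undiscounted rule* plays action 1 with probability $g(\hat D_t)$, where $g:\mathbb R\to[0,1]$ is nondecreasing and may depend on $T$. This covers softmax at any temperature and additive noise with any fixed distribution.

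**Theorem 2.** There is a constant $c>0$ such that, for all sufficiently large $T$, every undiscounted rule has $T\Delta\ge c\,T^{4/7}$ on some two-action task distribution.

By contrast, Algorithm 1 has $T\Delta=O(\sqrt T\log^{3/2}T)$ on all such tasks. A logarithmic change in the weights thus produces a polynomial change in regret.

*Proof sketch.* A rule with low regret must rarely play an action whose remaining total is far behind. While an action is in that state, the environment shifts its remaining total by a hidden amount. It then removes the known deficit and makes the agent pay to learn the shift. The cycle repeats many times. See Appendix A.7. ∎

## 8 Discussion

For the guarantees studied here, imputing the counterfactual past is worth at most logarithmic factors, provided the generated future is scored appropriately.

Several questions remain. We do not know whether some logarithmic loss is unavoidable for forward rules, or whether $4/7$ is the exact exponent for undiscounted ones. Algorithm 1 needs $\Gamma$ and $H$ to set its temperature, whereas TSAR has no tuning parameter. It also generates to the end of the horizon. Our results are theoretical, and we have not optimized the constants.

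## Appendix A: Theoretical results

### A.1 Proof of Lemma 1

Work conditionally on $\mathcal H_{t-1}$. Draw an auxiliary action $B$ from $\phi$, and let $p_a=\mathbb P(B=a)$. For later use, let $A_t$ have any distribution $q$, independently of $(\tau,B)$. For $p_a>0$, define

$$
\delta_{ab}=\mathbb E[r_{t,b}\mid B=a]-\mathbb E\,r_{t,b}.
$$

Let $h_{ab}^2$ be the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the law of $Y_t^{(b)}$ given $B=a$ and its marginal law. Total variation is at most Hellinger distance, so $|\delta_{ab}|\le h_{ab}$. By Bayes' rule,

$$
p_ah_{ab}^2=\mathbb E\Big(\sqrt{\mathbb P(B=a\mid Y_t^{(b)})}-\sqrt{p_a}\Big)^2.
$$

Hence

$$
J_t(\phi)=\sum_{a,b}p_aq_bh_{ab}^2\ge\sum_{a,b}p_aq_b\delta_{ab}^2. \tag{5}
$$

Now take $q=p$ and set $M_{ab}=\sqrt{p_ap_b}\,\delta_{ab}$. The expected gap in Definition 2 equals $\sum_ap_a\delta_{aa}=\operatorname{tr}M$, and

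$$
(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le\operatorname{rank}(M)\,J_t(\phi).
$$

The rank is at most $|\operatorname{supp}\pi|$. In the linear case, each vector $(\delta_{ab})_b$ lies in the given subspace, so the rank is at most $d$.

If each outcome reveals $r_t$, then $|\delta_{aa}|\le h_{ab}$ for all $b$. So $J_t(\phi)\ge\sum_ap_a\delta_{aa}^2\ge(\operatorname{tr}M)^2$. ∎

### A.2 Proof of Proposition 1

The recursion for $c_n$ gives $U_t=r_t+\sum_sw_sU_{t+s}$ for $t\le T$. Since the $w_s$ sum to one,

$$
r_t=\sum_{s\ge1}w_s(U_t-U_{t+s}).
$$

Put $\ell_t=-\log\phi_{t,a}\ge0$, and let $e_a$ be the point mass at $a$. On $\operatorname{supp}\pi$, the vector $\eta(U_t-U_{t+s})$ differs from $\log(\phi_t/\phi_{t+s})$ by a constant. Therefore

$$
\eta\langle\phi_t-e_a,\,U_t-U_{t+s}\rangle=D_{\rm KL}(\phi_t\|\phi_{t+s})+\ell_t-\ell_{t+s}.
$$

Multiply by $w_s$ and sum over $s\ge1$ and $t\le T$. Since $D_{\rm KL}(\phi\|\phi')\ge\|\sqrt\phi-\sqrt{\phi'}\|^2$,

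$$
\eta\sum_{t=1}^T\langle\phi_t-e_a,r_t\rangle\ge\mathcal E+\sum_{t=1}^T\ell_t-\sum_{t=1}^T\sum_{s\ge1}w_s\ell_{t+s}.
$$

In the last sum, each $\ell_j$ with $j\le T$ has total weight at most one. The terms with $t+s>T$ have $\ell_{t+s}=\log(1/\pi_a)$, and their total weight is $\sum_{t\le T}1/(T-t+1)=\lambda$. The right side is thus at least $\mathcal E-\lambda\log(1/\pi_a)$. ∎

### A.3 Proof of Proposition 2

We use two lemmas.

**Lemma 2 (Sobolev inequality).** If $f:\{1,2,\dots\}\to\mathbb R$ vanishes beyond $T$, then for every $i\le T$,

$$
f(i)^2\le9\lambda\sum_{t=1}^T\sum_{s\ge1}w_s\big(f(t)-f(t+s)\big)^2.
$$

*Proof.* Let $N=\lfloor\log_2T\rfloor+1\le2\lambda$. For $0\le j\le N$, let $\bar f_j$ be the average of $f$ over

$$
I_j=\{i+2^j-1,\dots,i+2^{j+1}-2\}.
$$

Then $\bar f_0=f(i)$ and $\bar f_N=0$. For $t\in I_j$ and $t'\in I_{j+1}$, we have $t'-t\le3\cdot2^j-1$, so $w_{t'-t}\ge4^{-j}/9$. There are $2\cdot4^j$ such pairs. Jensen's inequality gives

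$$
(\bar f_j-\bar f_{j+1})^2\le\frac92\sum_{t\in I_j,\ t'\in I_{j+1}}w_{t'-t}\big(f(t)-f(t')\big)^2.
$$

Different values of $j$ use different pairs, and pairs with $t>T$ contribute zero. The claim follows from $f(i)^2\le N\sum_{j<N}(\bar f_j-\bar f_{j+1})^2$. ∎

**Lemma 3 (Nearby targets have nearby belief updates).** Let $F,F'$ be random variables in $[0,1]$. Let $\varepsilon\in(0,1]$ and $L=\log(2/\varepsilon)$. Put $X_t=\mathbb E_tF+\varepsilon$, $X_t'=\mathbb E_tF'+\varepsilon$ and $D_t=\sqrt{X_t}-\sqrt{X_t'}$. Then

$$
\mathbb E\sum_{t=1}^T(D_t-D_{t-1})^2\le(4+6L)\,\mathbb E\big(\sqrt F-\sqrt{F'}\big)^2+2\varepsilon.
$$

*Proof.* The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex. It does not increase when $\varepsilon$ is added to both arguments. Hence $D_t^2$ is a submartingale bounded by one, and

$$
\delta:=\mathbb E D_T^2\le\mathbb E(\sqrt F-\sqrt{F'})^2.
$$

Let $S_t=X_t+X_t'$, which is a martingale in $[2\varepsilon,2+2\varepsilon]$. Write $(\sqrt{X_t},\sqrt{X'_t})=\sqrt{S_t}(\cos\theta_t,\sin\theta_t)$ with $\theta_t\in(0,\pi/2)$, and put $k_t=\cos\theta_t-\sin\theta_t$. Then $D_t=\sqrt{S_t}\,k_t$, so

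$$
(D_t-D_{t-1})^2\le2S_t(k_t-k_{t-1})^2+2k_{t-1}^2\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)^2. \tag{6}
$$

*The first term.* Let $\rho=\tan\theta_{t-1}$. The martingale property gives $\mathbb E_{t-1}[\rho X_t+X'_t/\rho]=2\sqrt{X_{t-1}X'_{t-1}}$. Consequently

$$
\begin{aligned}
\mathbb E_{t-1}D_t^2-D_{t-1}^2
&=\mathbb E_{t-1}\Big(\sqrt{\rho X_t}-\sqrt{X_t'/\rho}\Big)^2\\
&=\frac{\mathbb E_{t-1}[S_t\sin^2(\theta_t-\theta_{t-1})]}{\sin\theta_{t-1}\cos\theta_{t-1}}\\
&\ge2\,\mathbb E_{t-1}[S_t\sin^2(\theta_t-\theta_{t-1})].
\end{aligned}
$$

Because $|\theta_t-\theta_{t-1}|\le\pi/2$, we also have

$$
(k_t-k_{t-1})^2\le4\big(1-\cos(\theta_t-\theta_{t-1})\big)\le4\sin^2(\theta_t-\theta_{t-1}).
$$

Telescoping yields

$$
\mathbb E\sum_tS_t(k_t-k_{t-1})^2\le2\delta. \tag{7}
$$

*The second term.* Put $h_t=\mathbb E_{t-1}(\sqrt{S_t/S_{t-1}}-1)^2$ and $V=\sum_{t\le T}h_t$. We have

$$
\mathbb E_{t-1}\sqrt{S_t/S_{t-1}}=1-h_t/2\le e^{-h_t/2}.
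$$

So $\sqrt{S_t}\exp(\frac12\sum_{s\le t}h_s)$ is a supermartingale. The range of $S_t$ then gives $\mathbb Ee^{V/2}\le e^{L/2}$. By Markov's inequality,

$$
\mathbb E(V-3L)_+\le\int_{3L}^\infty e^{(L-x)/2}dx=\varepsilon.
$$

Since $h_t$ is $\mathcal H_{t-1}$-measurable, $D_{t-1}^2\le\mathbb E_{t-1}D_T^2$, and $D_T^2\le1$,

$$
\mathbb E\sum_tk_{t-1}^2\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)^2
=\mathbb E\sum_tD_{t-1}^2h_t
\le\mathbb E[D_T^2V]\le3L\delta+\varepsilon. \tag{8}
$$

Substituting (7) and (8) into (6) proves the lemma. ∎

**Completing the proof.** Take $\varepsilon=(KT)^{-3}$. Since $KT\ge4$, we have $4+6L\le24\log(KT)$. Define

$$
f_{i,a}(t)=\sqrt{\mathbb E_i\phi_{t,a}+\varepsilon}-\sqrt{\mathbb E_{i-1}\phi_{t,a}+\varepsilon}.
$$

This vanishes for $t>T$. As $0\le\sqrt{x+\varepsilon}-\sqrt x\le\sqrt\varepsilon$,

$$
\mathbb E J_i(\phi_i)\le2\sum_a\mathbb Ef_{i,a}(i)^2+2K\varepsilon.
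$$

Apply Lemma 2 pathwise to each $f_{i,a}$ and sum over $i$:

$$
\sum_{i=1}^T\mathbb EJ_i(\phi_i)\le18\lambda\sum_a\sum_{t=1}^T\sum_{s\ge1}w_s\,\mathbb E\sum_{i=1}^T\big(f_{i,a}(t)-f_{i,a}(t+s)\big)^2+2KT\varepsilon.
$$

The difference inside the square is $D_i-D_{i-1}$ from Lemma 3, with $F=\phi_{t,a}$ and $F'=\phi_{t+s,a}$. The right side is therefore at most

$$
18\lambda\big(24\log(KT)\,\mathbb E\,\mathcal E+2KT\varepsilon\big)+2KT\varepsilon.
$$

The terms containing $\varepsilon$ total at most $38\lambda/(KT)^2\le19/(KT)$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Condition on $Z$. By (2), Definition 2, the Cauchy–Schwarz inequality and Proposition 2,

$$
\begin{aligned}
\mathbb E\sum_t\big(\langle\phi_t,r_t\rangle-r_{t,A_t}\big)
&\le\sqrt{\Gamma T\sum_t\mathbb EJ_t(\phi_t)}\\
&\le\sqrt{432\,\Gamma T\lambda\log(KT)\,\mathbb E\,\mathcal E}+\sqrt{19}\\
&\le\frac{\mathbb E\,\mathcal E}{\eta}+108\,\eta\,\Gamma T\lambda\log(KT)+5.
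\end{aligned}
$$

The second line uses $\Gamma\le K$, and the third is the AM–GM inequality.

Proposition 1 holds pathwise, so it applies with $a=A^\circ$. Adding its expectation cancels the energy:

$$
\mathbb E\sum_t(r_{t,A^\circ}-r_{t,A_t})\le\frac{\lambda H}{\eta}+108\,\eta\,\Gamma T\lambda\log(KT)+5.
$$

The stated $\eta$ and the inequality $2\sqrt{108}<21$ give Theorem 1.

For Corollary 1, let $A^\circ$ be the best action in $S(Z)$. Replacing $A^*$ by $A^\circ$ costs at most

$$
\mathbb P(A^*\notin S(Z)\mid Z)\le\frac{K-|S(Z)|}{T}
$$

per period. If $S(Z)$ is empty, this quantity is at least one and bounds the regret of any policy. Otherwise, apply Theorem 1. Then average over $Z$ using Jensen's inequality. ∎

### A.5 Proof of Corollary 2

Let $p=\mathbb E_{t-1}\phi_t$, let $q$ be the actual conditional law of $A_t$, and let $d_t$ be their total variation distance. In the notation of A.1,

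$$
\begin{aligned}
\mathbb E_{t-1}[\langle\phi_t,r_t\rangle-r_{t,A_t}]
&=\sum_ap_a\delta_{aa}+\langle p-q,\mathbb E_{t-1}r_t\rangle\\
&\le\sum_a\min(p_a,q_a)|\delta_{aa}|+2d_t\\
&\le\sqrt{KJ_t(\phi_t)}+2d_t.
\end{aligned}
$$

The last step uses $\min(p_a,q_a)\le\sqrt{p_aq_a}$, Cauchy–Schwarz and (5).

Propositions 1 and 2 do not depend on how actions are chosen. So the argument of A.4 applies, with the extra per-period term $\frac2T\sum_t\mathbb Ed_t$. Data processing, Pinsker's inequality and Jensen's inequality bound this term by $\sqrt{2\bar\epsilon}$.

For the last claim, run the same policy under $p^*$ and $\hat p$. The history is obtained from $(Z,\tau)$ by the same kernel in both cases. The divergence between the joint laws of $(\tau,\mathcal H_{t-1})$ therefore equals the offline excess loss. By the chain rule and data processing, this bounds each term in the average defining $\bar\epsilon$. ∎

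### A.6 Proof of Proposition 3

Here and in A.7, outcomes equal rewards. Action 2 always pays $1/2$, and action 1 pays $1/2+x_t$ with $|x_t|\le1/2$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1/4,-1/2\}$, so that $\mathbb E\xi_i=-1/8$.

Suppose $m\ge3$, and put $k=\lfloor(m-1)/2\rfloor\ge m/4$. Build $x$ from stretches

$$
(-\xi_1,\ \xi_1,\ \dots,\ -\xi_k,\ \xi_k,\ -\tfrac18),
$$

using fresh variables in each stretch. Separate consecutive stretches by $m$ zeros, use as many stretches as fit, and pad with zeros. At least $T/(3m)$ stretches fit, so there are at least $T/12$ pairs $(-\xi_i,\xi_i)$. Each stretch sums to $-1/8$. Thus action 2 is surely best, and TSAR always plays it.

A window that begins inside a stretch contains the rest of that stretch and no part of the next one. In the round with $x_t=-\xi_i$, the window sum is surely $-1/8$. The rule plays action 2 and learns nothing about $\xi_i$.

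In the following round, the generated window sum is $\hat\xi_i-1/8$, where $\hat\xi_i$ is an independent copy of $\xi_i$. The rule plays action 1 with probability $1/2$, independently of $\xi_i$, and loses $1/16$ in expectation. It plays action 2 in the last round of each stretch, and the zero rounds contribute nothing. Hence $\Delta\ge1/192$.

For $m\le2$, take $x_t=\xi_t$ in odd rounds and $x_t=0$ in even rounds. Each odd round loses $1/16$ in expectation against action 2, so $\Delta\ge1/32$. ∎

### A.7 Proof of Theorem 2

Let $D_t=\sum_{s\ge t}x_s$, and let $\operatorname{Cov}_{t-1}$ denote covariance given $\mathcal H_{t-1}$. By (2),

$$
T\Delta=\mathbb E(D_1)_+-\mathbb E\sum_tg(D_t)x_t+\sum_t\mathbb E\operatorname{Cov}_{t-1}\big(g(D_t),x_t\big). \tag{9}
$$

Suppose that $T\Delta\le M:=cT^{4/7}$ on every such task, where $c$ is a small constant chosen below. All asymptotics are as $T\to\infty$, uniformly in $g$.

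**Constraints on the rule.** For $0<d\le T/2$, consider the deterministic tasks $x_t\equiv-d/T$ and $x_t\equiv d/T$. Since $g$ is monotone, they give

$$
g(-d)\le M/d,\qquad1-g(d)\le M/d. \tag{10}
$$

**The construction.** Set

$$
n=\lceil2000M^{3/2}\rceil,\qquad\mu_1=\frac{10M}n,\qquad\mu_2=\frac1{20\sqrt n}.
$$

Then $M=o(n)$, $n=o(M^2)$ and $n=o(T)$. We define a task for each offset $v\in[0,M]$ and bound its regret averaged over uniform $v$.

Use $\lfloor T/(7n)\rfloor$ independent blocks, followed by zeros. Each block has a hidden uniform sign $b$ and five phases.

| Phase | Length | Values of $x_t$ |
|---|---|---|
| 1 | $n$ | $1/4-v/n$ |
| 2 | $n$ | independent $\pm1/2$ given $b$, with mean $-b\mu_1$ |
| 3 | $n$ | $-1/4$ |
| 4 | $n$ | independent $\pm1/2$ given $b$, with mean $b\mu_2$ |
| 5 | $3n$ | the constant that makes the block sum to zero |

In phase 5, $|x_t|\le(n+M)/(3n)\le1/2$, so all rewards lie in $[0,1]$. Since every block sums to zero, $D_1=0$. Moreover, $D_t$ is minus the sum of the earlier values of $x$ in the current block. We evaluate (9) on one block.

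**The target gains little.** Let $G(y)=\int_0^yg$. Monotonicity and $x_t=D_t-D_{t+1}$ give

$$
g(D_t)x_t\le G(D_t)-G(D_{t+1})+\tfrac12|g(D_t)-g(D_{t+1})|.
$$

The $G$ terms telescope to zero. In each of phases 1, 3 and 5, $D_t$ is monotone, so the absolute differences sum to at most one.

In phases 2 and 4, $D_t-v$ and $x_t$ do not depend on $v$. Since $\int_{\mathbb R}|g(y+x)-g(y)|\,dy\le|x|$, each absolute difference has $v$-average at most $1/(2M)$. The averaged contribution of the block to $\mathbb E\sum_t g(D_t)x_t$ is therefore at most

$$
\frac32+\frac{n}{2M}=o(\sqrt n).
$$

The remaining estimates hold for each fixed $v$.

**Phases 1, 3 and 5.** In phases 1 and 3, $x_t$ is deterministic, so the covariance in (9) is zero. In phase 5, $D_t$ is a deterministic positive multiple of $x_t$. Since $g$ is nondecreasing, the covariance is nonnegative.

**Phase 2.** Given $b$, the variable $D_t$ has mean at most $-n/4+11M$ and variance at most $n/4$. Chebyshev's inequality and (10) give

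$$
\mathbb P(A_t=1)=\mathbb Eg(D_t)\le g(-n/8)+O(1/n)\le9M/n. \tag{11}
$$

Given $b$, the value $x_t$ is independent of $(D_t,\mathcal H_{t-1})$. The covariance thus equals

$$
-\mu_1\operatorname{Cov}_{t-1}(g(D_t),b)\ge-2\mu_1\mathbb E_{t-1}g(D_t).
$$

The whole phase contributes at least $-180M^2/n=-o(\sqrt n)$.

**The sign remains hidden.** Let $P_+$ and $P_-$ be the laws of the history through phase 4, given $b=1$ and $b=-1$. For $\mu\le1/4$, the divergence between Bernoulli laws with means $1/2\pm\mu$ is at most $32\mu^2$. By (11), the expected number of plays of action 1 in phase 2 under $P_+$ is at most $18M$. The chain rule gives

$$
D_{\rm KL}(P_+\|P_-)\le18M\cdot32\mu_1^2+32n\mu_2^2\le0.0144+0.08<\tfrac18.
$$

For $t$ in phase 4, $\mathbb E|\mathbb E_{t-1}b|$ equals the total variation distance between the two laws of $\mathcal H_{t-1}$. By Pinsker's inequality, it is at most $1/4$.

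**Phase 4.** Given $b$, the variable $bD_t$ has mean at least $9M-\sqrt n/20$ and variance at most $n/2=o(M^2)$. So $bD_t\ge8M$ with probability $1-o(1)$. On this event, (10) gives $b(g(D_t)-\frac12)\ge\frac38$. Therefore

$$
\begin{aligned}
\mathbb E\operatorname{Cov}_{t-1}(g(D_t),x_t)
&=\mu_2\,\mathbb E\big[(g(D_t)-\tfrac12)(b-\mathbb E_{t-1}b)\big]\\
&\ge\mu_2\big(\tfrac38-\tfrac18-o(1)\big)\ge\frac{\mu_2}5.
\end{aligned}
$$

The phase contributes at least $\sqrt n/100$.

**Conclusion.** For large $T$, each block contributes at least $\sqrt n/200$ to the $v$-average of (9). Hence some $v$ gives

$$
T\Delta\ge\Big\lfloor\frac T{7n}\Big\rfloor\frac{\sqrt n}{200}\ge c'\,TM^{-3/4},
$$

where $c'>0$ is an absolute constant. If $c^{7/4}<c'$, this exceeds $M$, a contradiction. ∎

## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
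- Bubeck, Dekel, Koren and Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Cai, Namkoong, Russo and Zhang (2024). Active exploration via autoregressive generation of missing data. arXiv:2405.19466.
- Córdoba and Córdoba (2003). A pointwise estimate for fractionary derivatives with applications to partial differential equations. *PNAS*.
- Jacod and Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*.
- Lattimore and Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. arXiv:1902.00470.
- Liu, Kuang and Van Roy (2022). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.
- Min, Maglaras and Moallemi (2019). Thompson sampling with information relaxation penalties. *NeurIPS*.
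- Min and Russo (2023). An information-theoretic analysis of nonstationary bandit learning. *ICML*.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Wen, Osband, Qin, Lu, Ibrahimi, Dwaracherla, Asghari and Van Roy (2021). From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224.
- Zames and Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*.
- Zhang, Cai, Namkoong and Russo (2025). Contextual Thompson sampling via generation of missing data. arXiv:2502.07064.
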